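# When Do Magnitudes Encode Importance? Near-Tight Limits of Submodel Extraction in Power-Law Random Feature Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In model-heterogeneous federated learning, FIARSE gives each client the largest weights of one global model, so that no importance scores have to be stored. We determine what this rule costs under the best possible training. Our setting is regression on Gaussian random features with spectral exponent $a>1$, target exponent $b>1$, and one data distribution for all clients.

For $a>b+1$, a magnitude ranking is near-optimal only around one capacity. The optimal loss at capacity $k$ scales as $k^{-(b-1)}$, and explicit nested masks attain it for all clients at once. The best nontrivial losses under a magnitude ranking scale as $k^{-(a-2)}$ below its preferred capacity and as $k^{-2(b-1)/(a-b+1)}$ above it. Freely chosen thresholds on $S$ shards provide $S$ preferred capacities. FIARSE's layer-wise and sharding-wise rules provide no more than one. For $a\le b+1$, magnitudes match any nested masks.

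At fixed confidence, the bounds hold up to factors polynomial in $S$ and $\log(e/\gamma)$, where $\gamma$ is the smallest capacity ratio. These factors do not depend on the model size.

## 1 Introduction

Federated learning (FL) trains a shared model on devices whose memory may differ by orders of magnitude. Submodel extraction accommodates weak devices by giving each client a subset of the global parameters. The subset can be fixed by the architecture [2, 3] or selected through learned importance scores [4].

Wu et al. [1] proposed FIARSE, which uses the magnitude of a parameter as its score. They start from a joint optimization over weights and masks (their Equation (1)) and replace each mask by a threshold on the weights (their Equation (2)). Training is then expected to arrange the magnitudes in a useful order. They prove convergence to a neighborhood of a stationary point and report strong accuracy across capacities.

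This leaves open how much the replacement itself loses, and that loss limits every improvement of the optimizer. With one loss and one capacity, nothing is lost, because all weights outside the best mask can be set to zero. With several capacities, the same magnitudes must both fit the data and tell each client what to keep.

These two roles can conflict. To fit a rough target, a large submodel needs *larger* weights than a small one can tolerate. A magnitude ranking hands precisely those weights to the weakest client.

**Contributions.** We work in the power-law random feature model of Section 3, with the logarithmic slack described in the abstract.

- **Lower bound.** For $a>b+1$, we bound the losses of all global models and all shard-wise thresholds simultaneously (Theorem 5.1). The bound therefore applies to every training method.
- **Matching construction.** Every loss curve in that bound is attained (Theorem 5.2). For geometrically spaced capacities in a sufficiently large model, the best possible worst-client ratio to the individual optimum is $\gamma^{-(b-1)(a-b-1)/(aS)}$ (Corollary 5.3).
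- **Exact boundary.** For $a\le b+1$, one model-wise magnitude ranking meets any fixed loss targets that nested masks can meet (Theorem 5.4).

## 2 Related Work

**Theory of Submodel Training.** Zhou et al. [5] and Wu et al. [1] prove convergence bounds with a residual caused by masking. Shulgin and Richtárik [6] identify an irreducible bias of independent subnetwork training on quadratics. Deng et al. [7] prove convergence to stationary points of the objectives induced by random and rolling masks. These results concern particular algorithms. Ours concerns which families of submodels exist.

**Importance Criteria.** Curvature-based alternatives to magnitude go back to Optimal Brain Damage [8]. Chang et al. [9] analyze magnitude and Hessian pruning of trained linear models. The closest work on FIARSE is by Afzal et al. [10]. They compare Fisher and magnitude selection at given weights, using a diagonal surrogate and an assumption on the rankings. Such a comparison leaves open whether other weights would make magnitudes equally good. We optimize over the weights, and we know of no earlier matching bounds for this question.

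**Scaling Laws.** Our model comes from the theory of neural scaling laws [11, 12, 13]. Lin et al. [12] prove an approximation error of order $k^{1-b}$ for a single model of width $k$ when $1<b<a+1$. That rate is our benchmark.

Random features are known to need large coefficients for hard targets [14]. Our proofs also use restricted isometry and orthogonality estimates [15], and Kashin-type representations with bounded coefficients [16]. The main new step is Lemma A.5, which locates many weights of *every* accurate sparse model in an explicit range of magnitudes.

## 3 Preliminary: Submodels of a Random Feature Model

**Problem Formulation.** There are $N$ clients and a global model $x\in\mathbb R^d$. Client $i$ has an integer capacity $k_i=\gamma_i d$, where $1\le k_1\le\dots\le k_N\le d$. We write $\gamma=\gamma_1$. The client receives $u_i=x\odot M^{(i)}$ for a mask $M^{(i)}\in\{0,1\}^d$ with $\|M^{(i)}\|_1\le k_i$. Its loss is $\varepsilon_i=F(u_i)$. Its individual optimum is $\mathrm{OPT}_{k_i}$, where $\mathrm{OPT}_k=\min_{\|u\|_0\le k}F(u)$.

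The following assumption is in force throughout.

**Assumption 3.1 (Power-Law Random Features).** Fix $a,b>1$. Let $G=(G_{lj})_{l\ge1,\,j\in[d]}$ have independent standard Gaussian entries, and let $v_l=l^{(a-b)/2}$. Every client has the loss
$$F(x)=\sum_{l\ge1}l^{-a}\big(v_l-(Gx)_l\big)^2 .$$

This is the population square loss for an input $\zeta\sim\mathcal N(0,\mathrm{diag}(l^{-a}))$, the label $\sum_l v_l\zeta_l$, and the features $G^\top\zeta$. All probabilities refer to $G$.

**Extraction Rules.** We compare three classes of masks.

- **Nested masks** satisfy $M^{(1)}\le\dots\le M^{(N)}$. Any explicit global ranking of the parameters produces such masks.
- **$S$-shard magnitude masks** use a common partition of $[d]$ into $S$ shards. Within a shard, each entry that a client keeps is at least as large in magnitude as each entry it drops. Clients may divide their capacity among the shards freely and may leave some unused. The case $S=1$ contains Equation (2) of [1].
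- **Proportional magnitude masks** also require client $i$ to keep exactly $\gamma_i|B|$ entries of every shard $B$, where these numbers are integers. This covers the model-wise, layer-wise and sharding-wise TopK rules of [1].

Magnitude masks have *tolerance* $\omega\ge1$ if a kept entry only needs to be at least $1/\omega$ times as large as a dropped one.

**Notation.** Put
$$p=b-1,\qquad \nu=a-b+1,\qquad U(m)=\sum_{l\le m}v_l^2 .$$
Thus $p+\nu=a$, and $a>b+1$ means $\nu>2$. We write $G_{[m]}$ and $v_{[m]}$ for the first $m$ rows, and $\|\cdot\|$ for the Euclidean norm.

Fix $\xi\in(0,1/4]$ and set
$$\Lambda=\log\frac{e}{\gamma\xi},\qquad \Gamma=S\omega\Lambda ,$$
where $S$ and $\omega$ equal 1 unless mentioned. Positive constants $c,C$ depend only on $a,b$. We write $A\lesssim B$ for $A\le C\Gamma^C B$, and $A\approx B$ when this holds in both directions.

## 4 Magnitude-Ordered Construction

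**Solution Overview.** We first give the intuition for $\nu>2$. A submodel with $k$ weights of size $t$ can move $Gx$ by about $kt$ in a fixed direction. Fitting the first $m$ coordinates of $v$ requires a movement of about $m^{\nu/2}$. Small weights therefore leave a loss of about $(kt)^{-2p/\nu}$.

The same weights add uncontrolled noise to the coordinates beyond $k$, at a cost of about $t^2k^{2-a}$. The two costs balance at $t=k^{\nu/2-1}$, which increases with $k$.

Setting $t=\kappa^{\nu/2-1}$ for a *preferred capacity* $\kappa>0$ gives the curve
$$\mathcal E_\kappa(k)=\max\big\{t^2k^{2-a},\,(kt)^{-2p/\nu}\big\}
=k^{-p}\max\Big\{\Big(\frac\kappa k\Big)^{\nu-2},\ \Big(\frac k\kappa\Big)^{p(\nu-2)/\nu}\Big\}.\tag{1}$$
It touches $k^{-p}$ only at $k=\kappa$.

### 4.1 Submodel Construction

We build the model in blocks of nearly equal weights. Each block corrects the output of the earlier blocks on a longer initial segment of coordinates.

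The inputs are sizes $K_1<\dots<K_R\le d$ with $K_r\ge2K_{r-1}$, scales $t_r>0$, output gains $s_r>0$, and integers $m_r\ge1$. The gains equal 1 unless stated otherwise. We require that
$$K_rt_r^2\text{ is nondecreasing in }r,\qquad U(m_r)\le(s_rt_rK_r)^2 .\tag{2}$$

### 4.2 Algorithm Description

**Algorithm 1.** Start from $x^0=0$ and $K_0=0$. For $r=1,\dots,R$:

1. Set $B_r=\{K_{r-1}+1,\dots,K_r\}$, $\ \tau_r=48Rt_r$, and $q_r=\lfloor K_r/(10^5R^3)\rfloor$.
2. Let $w_r\in\mathbb R^{q_r}$ have entries $v_l/s_r$ for $l\le m_r$ and zeros elsewhere.
3. Obtain $x^r$ from $x^{r-1}$ by filling $B_r$ with the minimum-norm solution of
$$G_{[q_r]}x^r=w_r,\qquad \big|x^r_j-\tau_r(2-r/R)\big|\le\frac{\tau_r}{3R}\quad(j\in B_r).$$
If there is no solution, use the midpoints of these intervals.

Return $x=x^R$.

**Proposition 4.1.** *Suppose that (2) holds, $R\le2\Lambda$, and $K_1\ge K_*:=10^7\Gamma^4$. With probability at least $1-\xi/S$, every $r$ satisfies*
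$$F(s_rx^r)\lesssim m_r^{-p}+K_r^{-p}+s_r^2t_r^2K_r^{2-a}.$$
*If the $t_r$ are nonincreasing, each $x^r$ is obtained from $x$ by a magnitude threshold.*

## 5 Loss Analysis

The first theorem shows that no global model improves on the curves (1). All proofs are in Appendix A.

**Theorem 5.1 (Lower bound).** *Let $a>b+1$. With probability at least $1-\xi$, the following holds for every $x$, every partition into $S$ shards, and all magnitude masks with tolerance $\omega$.*

*(a) There are $\kappa_1,\dots,\kappa_S>0$ such that every client with $\varepsilon_i\le1/4$ satisfies*
$$\varepsilon_i\gtrsim\min_{\sigma\in[S]}\mathcal E_{\kappa_\sigma}(k_i).$$

*(b) If the masks are proportional, this holds with a single $\kappa$, and the hidden factor does not depend on $S$.*

The condition $\varepsilon_i\le1/4$ only exempts clients whose loss is at least a constant fraction of $F(0)$.

**Theorem 5.2 (Attainability).** *Let $a>b+1$. Fix $\kappa_1,\dots,\kappa_S>0$ and put $e_i=\min\{1,\min_\sigma\mathcal E_{\kappa_\sigma}(k_i)\}$. Each statement below holds with probability at least $1-\xi$.*

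*(a) For a fixed partition into $S$ shards of size at least $\lfloor d/S\rfloor$, some model with magnitude masks has $\varepsilon_i\lesssim e_i$ for all $i$.*

*(b) The same losses are attained with a single shard if each client may multiply its submodel by one of $S$ scalar gains.*

*(c) Some model with nested masks has $\varepsilon_i\lesssim k_i^{-p}$ for all $i$.*

Define the *price* of a class of masks as the infimum of $\max_i\varepsilon_i/\mathrm{OPT}_{k_i}$ over all models, partitions and masks in the class.

**Corollary 5.3.** *Let $a>b+1$, $\ k_N=d\ge\gamma^{-2}$, and $k_{i+1}\le4k_i$ for all $i<N$. Put*
$$\chi=\frac{(b-1)(a-b-1)}{a}.$$
*With probability at least $1-3\xi$, we have $\mathrm{OPT}_{k_i}\approx k_i^{-p}$ for all $i$, and the prices are as follows.*

| Masks | Price |
|---|---|
| Nested | $\approx1$ |
| $S$-shard magnitude | $\approx\gamma^{-\chi/S}$ |
| Proportional magnitude, any number of shards | $\gtrsim\gamma^{-\chi}$ |

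The condition $a>b+1$ is necessary for a polynomial gap between magnitude masks and nested masks.

**Theorem 5.4 (When magnitudes suffice).** *Let $a\le b+1$ and fix targets $e_1,\dots,e_N>0$. The following holds with probability at least $1-\xi$. If some model with nested masks has $\varepsilon_i\le e_i$ for all $i$, then some model with one-shard magnitude masks has $\varepsilon_i\lesssim e_i$ for all $i$.*

*If $b\le a\le b+1$, then one-shard magnitude masks have price $\approx1$ with probability at least $1-2\xi$.*

**Remark 5.5 (The objective of FIARSE).** Let $a>b+1$ and $S=1$. Eliminating $\kappa$ from Theorem 5.1 shows that any two clients with losses at most $1/4$ satisfy
$$\varepsilon_i\gtrsim\big(\varepsilon_jk_j^{a-2}k_i^2\big)^{-p/\nu}.$$
If one of them has capacity $k_1$ and loss $\lesssim k_1^{-p}$, the other has loss $\gtrsim k_1^{-p}(k_1/k_i)^{2p/\nu}$. For $a=5$ and $b=2$, the return on additional capacity falls from $k^{-1}$ to $k^{-1/2}$.

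The averaged objective in Equation (2) of [1] leads to this case. Its infimum is at most $\mathrm{OPT}_{k_1}$, since all clients can use the best $k_1$-sparse vector. Suppose that a constant fraction of the clients have capacity $k_1$. Then every constant-factor approximate minimizer gives one of them loss $O(\mathrm{OPT}_{k_1})$.

**Remark 5.6 (Curvature-weighted scores).** Let $H=\nabla^2F$. Appendix A.3 shows that $\max_jH_{jj}/\min_jH_{jj}\le C\log^a(ed/\xi)$ with probability at least $1-2\xi$. Ranking by $H_{jj}^\lambda|x_j|$ with $\lambda\in[0,1]$ then gives magnitude masks with this tolerance. The polynomial gap thus persists when, for example, $\gamma=d^{-1/2}$.

This covers Optimal Brain Damage [8] and the diagonal-Hessian surrogate of [10]. It does not cover the pure Fisher ranking implemented in [10].

**Remark 5.7 (The value of extra information).** Theorem 5.1 applies separately to each rescaled model $sx$, so Theorem 5.2(b) is also tight. Each gain adds one preferred capacity. Placing the $\kappa_\sigma$ at successive doublings shows that $O(\log(e/\gamma))$ scalars remove the polynomial gap, in place of $d$ importance scores.

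## 6 Conclusion

For power-law Gaussian features and a common loss, magnitudes can replace an explicit global ranking, up to logarithmic factors, exactly when $a\le b+1$. Otherwise the curves (1) describe the best attainable losses, and no optimizer can improve on them by more than the stated slack.

Our analysis concerns frozen features. It does not cover trainable hidden layers or normalization, which may supply gains of the kind in Theorem 5.2(b). Algorithm 1 uses $G$ and $v$ directly, and we do not claim that federated training finds its output. The constants are too crude for numerical predictions at $\gamma=1/64$.

## References

[1] F. Wu, X. Wang, Y. Wang, T. Liu, L. Su, J. Gao. FIARSE: Model-heterogeneous federated learning via importance-aware submodel extraction. NeurIPS, 2024.

[2] E. Diao, J. Ding, V. Tarokh. HeteroFL: Computation and communication efficient federated learning for heterogeneous clients. ICLR, 2021.

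[3] S. Horváth et al. FjORD: Fair and accurate federated learning under heterogeneous targets with ordered dropout. NeurIPS, 2021.

[4] D. Liao, X. Gao, Y. Zhao, C.-Z. Xu. Adaptive channel sparsity for federated learning under system heterogeneity. CVPR, 2023.

[5] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters: Ensuring the convergence of federated learning with dynamic heterogeneous models reduction. NeurIPS, 2023.

[6] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. arXiv:2306.16484.

[7] Y. Deng, F. Qiao, M. Mahdavi. On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[8] Y. LeCun, J. Denker, S. Solla. Optimal brain damage. NeurIPS, 1989.

[9] X. Chang, Y. Li, S. Oymak, C. Thrampoulidis. Provable benefits of overparameterization in model compression. AAAI, 2021.

[10] Y. Afzal, J. D. Deng, H. Zhang. FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559.

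[11] A. Maloney, D. Roberts, J. Sully. A solvable model of neural scaling laws. arXiv:2210.16859.

[12] L. Lin, J. Wu, S. Kakade, P. Bartlett, J. Lee. Scaling laws in linear regression: Compute, parameters, and data. arXiv:2406.08466.

[13] E. Paquette, C. Paquette, L. Xiao, J. Pennington. 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.

[14] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[15] E. Candès, T. Tao. Decoding by linear programming. IEEE Trans. Inf. Theory, 2005.

[16] Y. Lyubarskii, R. Vershynin. Uncertainty principles and vector quantization. IEEE Trans. Inf. Theory, 2010.

[17] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces I, 2001.

## A Proofs

### A.1 Useful Lemmas

We use two standard Gaussian facts [17].

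- An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Lt$ with probability at most $e^{-t^2/2}$. The same holds for the lower tail. In particular, a standard Gaussian vector of dimension at most $q$ has norm at most $3\sqrt q$, except with probability $e^{-2q}$.
- For an $m\times k$ standard Gaussian matrix $A$, each of the events $\|A\|>\sqrt m+\sqrt k+t$ and $\min_{\|y\|=1}\|Ay\|<\sqrt m-\sqrt k-t$ has probability at most $e^{-t^2/2}$.

Summing over $m/2\le l\le m$ gives $U(m)\ge c_0m^\nu$ for a constant $c_0>0$. Since $U(2m)-U(m)\le Cm^\nu$, we also have $U(2m)\le CU(m)$.

For $k\in[d]$, define
$$h(k)=k\log\frac{ed}{k\xi},\qquad D(k)=7\sqrt{h(k)},\qquad n(k)=\lceil16D(k)^2\rceil .$$
These functions are nondecreasing, and $k\le n(k)\le785h(k)$. For $k\ge k_1$ we have $h(k)\le k\Lambda$.

Let $\Pi_{m,I}$ be the orthogonal projection onto the span of $v_{[m]}$ and the columns of $G_{[m]}$ indexed by $I$.

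**Lemma A.1.** *There is an event $\Omega$ of probability at least $1-\xi$ on which the following holds. For all $k\in[d]$, all $m\le n(d)$, all disjoint $I,J\subseteq[d]$ of size at most $k$, and all $y,z$ supported on $I,J$ respectively,*
$$\|G_{[m]}y\|\ge(\sqrt m-D(k))\|y\|,\qquad \|\Pi_{m,I}G_{[m]}z\|\le D(k)\|z\|.\tag{3}$$

*Proof.* Fix $k,m,I,J$ and condition on the columns in $I$. In an orthonormal basis of the range of $\Pi_{m,I}$, the projected columns in $J$ form a standard Gaussian matrix with at most $k+1$ rows.

Take $t=4\sqrt{h(k)}$. Then $\sqrt{k+1}+\sqrt k+t\le D(k)$, so each inequality in (3) fails with probability at most $e^{-8h(k)}$.

There are at most $(ed/k)^{2k}\le e^{2h(k)}$ pairs $(I,J)$. Also $h(k)\ge\log(ed/\xi)$ and $n(d)\le785d/\xi$. The total failure probability is at most
$$d\cdot\frac{785d}{\xi}\cdot2\Big(\frac{\xi}{ed}\Big)^6\le4\xi^5\le\xi.\qquad\square$$

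**Lemma A.2.** *Let $A$ be a $q\times K$ standard Gaussian matrix with $q\le K/2000$. With probability at least $1-2e^{-K/500}$, the set $A[-1,1]^K$ contains the centered Euclidean ball of radius $K/2$.*

*Proof.* The support function of this convex set is $y\mapsto\|A^\top y\|_1$. For a fixed unit vector $y$, its mean is $K\sqrt{2/\pi}$. It is below $0.7K$ with probability at most $e^{-K/250}$.

Take a $1/10$-net of the sphere with at most $21^q\le e^{K/500}$ points. We also have $\|A\|\le2\sqrt K$, except with probability $e^{-K/8}$. Outside these failure events, every unit vector $y$ satisfies
$$\|A^\top y\|_1\ge0.7K-\sqrt K\cdot2\sqrt K/10=K/2.\qquad\square$$

### A.2 Preliminary

In this subsection we work on $\Omega$, and the hidden factors involve only $\Lambda$.

**Lemma A.3.** *Let $y,z$ have disjoint supports, with $\|y\|_0\le k'$, $\|z\|_0\le k$ and $1\le k'\le k\le d$. For $n(k')\le m\le n(d)$,*
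$$\Big(\tfrac12U(m)+\tfrac14m\|y\|^2\Big)^{1/2}\le\big(m^aF(y+z)\big)^{1/2}+D(k)\|z\|.\tag{4}$$

*Proof.* Since $D(k')\le\sqrt m/4$, the first inequality in (3) gives $\|G_{[m]}y\|^2\ge\frac9{16}m\|y\|^2$. The second, applied to $y$ with $I=\emptyset$, gives
$$2|\langle v_{[m]},G_{[m]}y\rangle|\le2\sqrt{U(m)}\,D(k')\|y\|\le\tfrac12U(m)+\tfrac18m\|y\|^2 .$$
Hence $\|v_{[m]}-G_{[m]}y\|$ is at least the left side of (4).

Now let $I$ be the support of $y$. Then
$$v_{[m]}-G_{[m]}y=\Pi_{m,I}\big(v_{[m]}-G_{[m]}(y+z)\big)+\Pi_{m,I}G_{[m]}z .$$
The first term has squared norm at most $m^aF(y+z)$ by the definition of $F$. The second is bounded by (3). $\square$

**Lemma A.4.** *Let $k_1\le k\le d$, $\ \|u\|_0\le k$ and $\varepsilon=F(u)$. Then*
$$\varepsilon\gtrsim k^{-a}U(k)\gtrsim k^{-p},\qquad \|u\|^2\lesssim\varepsilon k^{a-1}.\tag{5}$$
*If $\varepsilon\le1/4$, then also*
$$\|u\|^2\gtrsim U(\lceil\varepsilon^{-1/p}\rceil)/k.\tag{6}$$

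*Proof.* Apply (4) with $y=u$, $z=0$ and $m=n(k)$. This gives
$$n(k)^a\varepsilon\ge\tfrac12U(n(k))+\tfrac14n(k)\|u\|^2,$$
which implies (5).

For $\varepsilon\le1/4$, put $m_\varepsilon=\max\{1,\lfloor(c_0/(4\varepsilon))^{1/p}\rfloor\}$. Every $m\le m_\varepsilon$ satisfies
$$m^a\varepsilon\le U(m)/4.\tag{7}$$
For $m=1$ this is the hypothesis. For larger $m$ it follows from $U(m)\ge c_0m^\nu$. Comparing (7) with the preceding display shows that $m_\varepsilon<n(k)$.

Project $v_{[m]}-G_{[m]}u$ onto $v_{[m]}$ at $m=m_\varepsilon$. By (3) and (7),
$$D(k)\|u\|\ge\tfrac12\sqrt{U(m_\varepsilon)}.\tag{8}$$
Since $m_\varepsilon\ge c\lceil\varepsilon^{-1/p}\rceil$ and $U(2m)\le CU(m)$, this proves (6). $\square$

These norm bounds do not suffice when a client can leave capacity unused or mix shards. The next lemma controls individual weights.

**Lemma A.5.** *Let $a>b+1$, $\ k_1\le k\le d$, $\ \|u\|_0\le k$ and $\varepsilon=F(u)\le1/4$. Define*
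$$\alpha=\varepsilon^{-\nu/(2p)}/k,\qquad \beta=(\varepsilon k^{a-2})^{1/2},\qquad \ell=\alpha^{2/(\nu-2)} .$$
*For some $P=C\Lambda^C$, at least $\max\{1,\ell/P\}$ entries of $u$ have magnitude in $[\alpha/P,\,P\beta]$.*

*Proof.* The definitions give
$$m_\varepsilon\ge c\,\varepsilon^{-1/p}=c\,\ell^{1-2/\nu}k^{2/\nu},\qquad \sqrt{U(m_\varepsilon)}\ge c\,k\alpha.\tag{9}$$

*Step 1: remove the small entries.* Write $u=y+z$, where $z$ contains the entries of magnitude below $\alpha/P_0$. For $P_0=C\sqrt\Lambda$ with $C$ large enough,
$$D(k)\|z\|\le7\sqrt\Lambda\,k\alpha/P_0\le\tfrac1{10}\sqrt{U(m_\varepsilon)}.\tag{10}$$
By (8), $y\ne0$. Put $k'=\|y\|_0$. For any fixed $\eta\in(0,1)$,
$$n(k')\le785k'\big(\Lambda+\log(k/k')\big)\le C_\eta\Lambda\,k'^{\,1-\eta}k^\eta.\tag{11}$$

*Step 2: many entries remain.* Suppose that $n(k')\le m_\varepsilon$. Then (4) at $m=m_\varepsilon$, together with (7) and (10), gives $1/\sqrt2\le1/2+1/10$, which is false. Hence $n(k')>m_\varepsilon$. Combining (9) with (11) for $\eta=2/\nu$ gives $k'\gtrsim\ell$.

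*Step 3: their mean square is bounded.* Apply (4) at $m=n(k')$. Since $m>m_\varepsilon$, inequality (10) shows that $D(k)\|z\|$ is at most $0.15$ times the left side of (4). Absorbing this term gives $\|y\|^2\le8\varepsilon\,n(k')^{a-1}$. Now (11) with $\eta=(a-2)/(a-1)$ yields
$$\|y\|^2\lesssim\varepsilon k'k^{a-2}=k'\beta^2 .$$

At least half of the $k'$ nonzero entries of $y$ have square at most $2\|y\|^2/k'$. All of them have magnitude at least $\alpha/P_0$. $\square$

### A.3 Main Proofs

**Proof of Theorem 5.1.** Work on $\Omega$, and consider only clients with $\varepsilon_i\le1/4$. Let $\alpha_i,\beta_i,\ell_i$ be the quantities of Lemma A.5 for $u_i$ and $k_i$. Since $\varepsilon_i\gtrsim k_i^{-p}$,
$$\alpha_i\lesssim k_i^{\nu/2-1}\lesssim\beta_i.\tag{12}$$

Suppose that a group of clients satisfies
$$\alpha_i\lesssim\beta_j\quad\text{for all }i,j\text{ in the group}.\tag{13}$$
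Let $t$ be the largest $\alpha_i$ in the group, and put $\kappa=t^{2/(\nu-2)}$. Every member $j$ has $\alpha_j\le t\lesssim\beta_j$. These inequalities read $\varepsilon_j\ge(k_jt)^{-2p/\nu}$ and $\varepsilon_j\gtrsim t^2k_j^{2-a}$, so $\varepsilon_j\gtrsim\mathcal E_\kappa(k_j)$. It remains to form such groups.

(a) Assign client $i$ to a shard containing the largest number of the entries supplied by Lemma A.5. Let $T_i$ be the set of those entries in that shard. It is nonempty, and $|T_i|\ge\ell_i/(PS)$. Let $i$ and $j$ be assigned to the same shard.

- If $j$ keeps all of $T_i$, then $\ell_i\le PSk_j$. By (12), $\alpha_i=\ell_i^{\nu/2-1}\lesssim k_j^{\nu/2-1}\lesssim\beta_j$.
- Otherwise $j$ drops an entry of magnitude at least $\alpha_i/P$. In the same shard it keeps an entry of $T_j$, of magnitude at most $P\beta_j$. Hence $\alpha_i\le\omega P^2\beta_j$.

Thus each of the at most $S$ groups satisfies (13).

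(b) We show that all clients form one group. If $k_i\le k_j$, then (13) follows from (12).

Let $k_i>k_j$. In a shard $B$, every entry dropped by $j$ has square at most $\omega^2\|u_j|_B\|^2/(\gamma_j|B|)$. Client $i$ keeps at most $\gamma_i|B|$ such entries. Summing over the shards gives
$$\|u_i\|^2\le(1+\omega^2k_i/k_j)\|u_j\|^2 .$$
By (6) and (5),
$$\alpha_i^2\lesssim\|u_i\|^2/k_i\le2\omega^2\|u_j\|^2/k_j\lesssim\beta_j^2 .$$
No step in (b) involves $S$. $\square$

**Proof of Proposition 4.1.** The entries in $B_r$ lie in $(0,2\tau_r]$. By (2),
$$\|x^r\|^2\le4R\tau_r^2K_r,\qquad \max\{\|w_r\|,\|w_{r-1}\|\}\le t_rK_r,$$
where $w_0$ is empty and $q_0=0$. The vector $x^r$ depends only on the first $q_r$ rows of $G$.

*Feasibility.* Suppose that the earlier steps were feasible. The first $q_{r-1}$ coordinates of $Gx^{r-1}$ equal $w_{r-1}$. The later rows are independent of $x^{r-1}$, so coordinates $q_{r-1}+1,\dots,q_r$ have norm at most $3\sqrt{q_r}\|x^{r-1}\|$. Also $\|G_{[q_r]}\mathbf 1_{B_r}\|\le3\sqrt{q_rK_r}$. Each of these two bounds fails with probability at most $e^{-2q_r}$.

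With the midpoints placed in $B_r$, the residual of the equation in Step 3 therefore has norm at most
$$2t_rK_r+12\tau_r\sqrt{Rq_rK_r}\le\frac{\tau_rK_r}{R}\Big(\frac1{24}+\frac{12}{\sqrt{10^5}}\Big)\le\frac{\tau_rK_r}{12R}.$$
Since $|B_r|\ge K_r/2$, Lemma A.2 shows that perturbations of size at most $\tau_r/(3R)$ can cancel every residual of this norm. That lemma fails with probability at most $2e^{-2q_r}$.

*Loss.* The vector $s_rGx^r$ agrees with $v$ up to coordinate $\min\{m_r,q_r\}$. It vanishes on the remaining coordinates up to $q_r$.

For $j\ge0$, the rows in $(2^jq_r,2^{j+1}q_r]$ are independent of $x^r$. On each such range, $Gx^r$ has squared norm at most $9\cdot2^jq_r\|x^r\|^2$. These bounds hold for all $j$, except with probability $2e^{-2q_r}$. Summing with the weights $l^{-a}$ gives
$$F(s_rx^r)\le C\min\{m_r,q_r\}^{-p}+Cs_r^2q_r^{1-a}\|x^r\|^2 .$$
This is the stated bound, because $q_r\gtrsim K_r$. Since $q_1\ge11\Gamma$, the total failure probability is at most $6Re^{-22\Gamma}\le\xi/S$.

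*Order.* Entries of $B_r$ are at least $\tau_r(2-\frac rR-\frac1{3R})$. Entries of $B_{r+1}$ are at most $\tau_{r+1}(2-\frac rR-\frac2{3R})$. Entries outside the blocks are zero. For nonincreasing scales, the blocks are therefore strictly ordered. $\square$

In the next proofs we reduce a set of sizes to a *doubling sequence*. We select the smallest size, and then repeatedly the smallest size that is at least twice the last one selected. Each original size lies in a unique interval $[K_r,2K_r)$, and its client uses $x^r$. In each application, $R\le2+\log_2(1/\gamma)\le2\Lambda$.

**Proof of Theorem 5.2.** By (1), $e_i\ge k_i^{-p}$. Also $\mathcal E_\kappa(k)$ changes by at most a constant factor when $k$ changes by a factor of at most two. Since $a\ge b$, we have $U(m)\le m^\nu$.

(a) Give the empty mask to clients with $e_i=1$ or $\lfloor k_i/S\rfloor<K_*$. For these clients, $F(0)\le C\lesssim e_i$. Assign every other client to a shard $\sigma$ that attains the minimum in $e_i$. It will use only that shard.

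In shard $\sigma$, form a doubling sequence from the sizes $\lfloor k_i/S\rfloor$ of its clients. Let $i(r)$ be a client of size $K_r$, and put $t=\kappa_\sigma^{\nu/2-1}$. Run Algorithm 1 on the columns of this shard with
$$m_r=\lceil e_{i(r)}^{-1/p}\rceil,\qquad t_r=2^{\nu/2+1}St .$$
Condition (2) holds because
$$U(m_r)\le2^\nu e_{i(r)}^{-\nu/p}\le2^\nu(k_{i(r)}t)^2\le(t_rK_r)^2 .$$
The scales are constant, so each $x^r$ is obtained by a threshold. Each term in Proposition 4.1 is $\lesssim e_{i(r)}$.

Every client that uses $x^r$ has capacity in $[SK_r,2SK_r)$. Its target is thus within a constant factor of $e_{i(r)}$. A union bound over the shards completes the proof.

(b) Give the empty mask to clients with $e_i=1$ or $k_i<K_*$. Form one doubling sequence from the remaining capacities, and define $i(r)$ and $m_r$ as in (a). Take $t_r=1$ and $s_r=2^{\nu/2}\kappa_\sigma^{\nu/2-1}$, where $\sigma$ attains the minimum in $e_{i(r)}$. The same calculation verifies (2) and bounds the losses. The gains take at most $S$ values.

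(c) Give the empty mask to clients with $k_i<K_*$, and form a doubling sequence from the other capacities. Take $m_r=K_r$ and $t_r=K_r^{\nu/2-1}$. Condition (2) holds whenever $\nu\ge1$. Proposition 4.1 gives $F(x^r)\lesssim K_r^{-p}$, and the supports are nested. $\square$

**Proof of Corollary 5.3.** Inequality (5) and Theorem 5.2(c) give $\mathrm{OPT}_{k_i}\approx k_i^{-p}$ and the price of nested masks.

For $\rho\ge1$, formula (1) shows that $\mathcal E_\kappa(k)\le\rho k^{-p}$ holds exactly when
$$-\frac{\log\rho}{\nu-2}\le\log\frac k\kappa\le\frac{\nu\log\rho}{p(\nu-2)} .$$
This interval has length $(\log\rho)/\chi$. For $\rho=\gamma^{-\chi/S}$, we can cover $[\log k_1,\log d]$ by $S$ such intervals. Theorem 5.2(a) then gives the upper bound.

For the lower bound, consider any model and magnitude masks. If some $\varepsilon_i>1/4$, its ratio to the optimum is $\gtrsim k_1^p\ge\gamma^{-p}\ge\gamma^{-\chi}$.

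Otherwise, Theorem 5.1(a) covers all points $\log k_i$ by $S$ such intervals, for some $\rho\lesssim\max_i\varepsilon_i/\mathrm{OPT}_{k_i}$. Extending each interval to the right by $\log4$ covers all of $[\log k_1,\log d]$. Hence
$$S\big((\log\rho)/\chi+\log4\big)\ge\log(1/\gamma),$$
so $\rho\ge4^{-\chi}\gamma^{-\chi/S}$. For proportional masks, Theorem 5.1(b) gives the same argument with one interval. $\square$

**Proof of Theorem 5.4.** Suppose that, on $\Omega$, a nested family meets the targets. Nesting gives $\|u_i\|\le\|u_j\|$ for $i\le j$. Lemma A.4 then yields
$$e_j\gtrsim k_j^{-a}U(k_j)\ \text{ for all }j,\qquad
\frac{U(\lceil e_i^{-1/p}\rceil)}{k_i}\lesssim e_jk_j^{a-1}\ \text{ for }i\le j\text{ with }e_i\le\tfrac14.\tag{14}$$
These are deterministic conditions on the targets. If they fail, the claimed implication holds vacuously on $\Omega$. We may therefore assume (14) and construct the model with probability $1-\xi$.

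Give the empty mask to clients with $e_i>1/4$ or $k_i<K_*$, for whom $F(0)\lesssim e_i$. Form a doubling sequence from the other capacities. Let $\bar e_r$ be the smallest target among the clients that use $x^r$. Set
$$m_r=\lceil\bar e_r^{-1/p}\rceil,\qquad t_r^2=\max_{r'}\frac{U(m_{r'})}{K_{r'}\max\{K_{r'},K_r\}} .$$
The $t_r$ are nonincreasing, and (2) holds. We have $m_r^{-p}\le\bar e_r$, and (14) gives $K_r^{-p}\lesssim\bar e_r$. By Proposition 4.1, it remains to prove $t_r^2K_r^{2-a}\lesssim\bar e_r$.

For the terms with $r'\le r$, this is the second condition in (14).

For $r'>r$ we use $a-b\le1$. The sequence $v_l^2/l$ is nonincreasing, and hence so is $U(m)/\sum_{l\le m}l$. Thus $U(m')\le2(m'/m)^2U(m)$ whenever $m'\ge m$. Since $m_{r'}\lesssim K_{r'}$,
$$\frac{U(m_{r'})}{K_{r'}^2}K_r^{2-a}\lesssim\frac{U(K_{r'})}{K_{r'}^2}K_r^{2-a}\le2K_r^{-a}U(K_r)\lesssim\bar e_r .$$
This proves the first claim.

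If $b\le a\le b+1$, then $1\le\nu\le2$. The construction for Theorem 5.2(c) remains valid, and its scales are now nonincreasing. It therefore gives magnitude masks with losses $\lesssim k_i^{-p}$. Together with (5), this proves the second claim. $\square$

**The estimate in Remark 5.6.** We have $H_{jj}=2\sum_ll^{-a}G_{lj}^2$. On $\Omega$, inequality (3) with $k=1$ and $m=n(1)$ gives
$$H_{jj}\ge n(1)^{1-a}\ge c\log^{1-a}(ed/\xi).$$
The quantity $\sqrt{H_{jj}/2}$ is a 1-Lipschitz function of column $j$, with mean at most $(\sum_ll^{-a})^{1/2}$. Apply Gaussian concentration to finite truncations of the sum, pass to the limit, and take a union bound over $j$. This gives $\max_jH_{jj}\le C\log(ed/\xi)$, except with probability $\xi$. Dividing the two bounds proves the estimate. $\square$
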